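# Feature Unlearning: Oracle Complexity and a Logarithmic Threshold for Smooth Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature unlearning is meant to be cheaper than retraining. We determine when it can be, for smooth nonconvex losses accessed through a gradient oracle, in the worst case over losses, dimensions and request sequences fixed in advance. Suppose that $m$ features are removed one at a time, and that each updated model must have gradient norm at most $\epsilon$ in every retained block of weights. Retraining takes at most $k=2L\Delta/\epsilon^2$ queries per request, where $L$ is the blockwise smoothness and $\Delta$ is the initial loss gap. Let $C$ be a large absolute constant. For $C\le k\le\ln m$, the optimal total number of queries is $(2+\frac{\ln m}{k})^{\Theta(k)}$, and an exact unlearning algorithm attains this. For $k\ge C\ln m$, the optimal total is $mk$ up to logarithmic factors, so retraining after every request is nearly optimal. For $T$ multi-feature requests, retraining is optimal up to a constant factor once $k\ge C\ln T$ and $m\ge CkT\ln^2T$. The lower bounds impose no privacy requirement and allow derivatives of every order. They also hold if a method need only approximately match the training loss of the retrained model.

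## 1 Introduction

An input attribute may have to be withdrawn after a model has been trained on it. Retraining without the attribute always works, and feature unlearning methods try to obtain a comparable model with less computation. Warnecke et al. [2] use closed-form gradient and Hessian updates. Yang, Li and Wang [1] shuffle the withdrawn column and fine-tune. They report accuracy close to retraining at about a tenth of the cost, and they identify the removal of many features as a weakness of earlier methods.

For nonconvex models, the evidence for these savings is empirical. The analysis in [1] assumes that fine-tuning has reached an approximate empirical risk minimizer, so it does not bound the number of steps. This leaves a basic question: *over a long sequence of feature removals, how much of the cost of retraining can any method save?*

We answer this question in the oracle model of smooth nonconvex optimization, for worst-case requests fixed in advance. The answer depends on how the length $k$ of one training run compares with the logarithm of the number $m$ of features. Here $C$ is a large constant and $m,k\ge C$.

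| Requests | Regime | Retraining | Optimal total queries |
|---|---|---|---|
| $m$ single features | $k\le\ln m$ | $O(mk)$ | $(2+\frac{\ln m}{k})^{\Theta(k)}$ |
| $m$ single features | $k\ge C\ln m$ | $O(mk)$ | $mk$, up to logarithmic factors |
| $T$ sets of features | $k\ge C\ln T$, $\ m\ge CkT\ln^2T$ | $O(Tk)$ | $\Theta(Tk)$ |

In particular, all features can be unlearned with $m^{o(1)}$ queries if and only if $k=o(\ln m)$. Below this threshold, a randomized beam search over training runs achieves exact unlearning. Above it, stored checkpoints, warm starts and higher derivatives save at most logarithmic factors in the worst case.

The difficulty in the lower bound is that the requests cannot react to the model. A model that avoids the next many requests can be reused at no cost, and our hard instances do contain such models. We construct losses on which they cannot be found in time.

## 2 Related Work

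Warnecke et al. [2] certify the removal of features and labels for strongly convex losses and evaluate nonconvex models experimentally. Other methods act on learned representations [3] or on generative models [4]. The shuffling method [1] comes with a statistical analysis. To our knowledge, the best previous bounds for the problem studied here were the $O(mk)$ queries of repeated retraining and the $\Omega(k)$ queries needed for a single training run [11].

More is known about removing samples. Randomized learners that rarely change under a deletion allow fast exact unlearning [5, 6], and gradient methods handle long deletion sequences for convex losses [7]. The closest work in aim is that of Van Waerebeke et al. [8], who bound the minimax ratio of unlearning time to retraining time for strongly convex losses. Doikov and Koloskova [9] study the complexity of second-order certified unlearning. These results concern samples and do not give bounds for features. In dynamic algorithms, Chen, Sidford and Tu [10] maintain approximate maximizers of linear objectives over downward-closed convex sets under coordinate deletions, using polylogarithmically many rebuilds at fixed accuracy. Our results show that for nonconvex stationarity no bound polynomial in $\ln m$ and $1/\epsilon$ is possible.

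We use several existing techniques. Gated chains of hidden directions and the soft projection onto a ball come from Carmon et al. [11]. The simulation argument for randomized algorithms follows [11, 12]. Geometric random ranks are familiar from skip lists [13], and our notion of exactness is a form of history independence [14]. The new ingredients are the feature locks of Section 5 and the use of tied ranks in Section 4.

## 3 Defining the Cost of Feature Unlearning

The weights are $w=(w_0,w_1,\dots,w_m)$, with blocks in Euclidean spaces of arbitrary finite dimensions. For $j\ge1$, the block $w_j$ multiplies the $j$-th input, as a column of a first layer does. The block $w_0$ contains all other weights. Retaining only the features in $S\subseteq[m]$ restricts the weights to
$$W_S=\{w: w_j=0\text{ for all }j\in[m]\setminus S\}.$$
The training loss $F$ is differentiable and satisfies
$$F(0)-\inf F\le\Delta,\qquad \max_j\|\nabla_jF(w)-\nabla_jF(w')\|\le L\sum_j\|w_j-w_j'\|. \tag{1}$$
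Ordinary Euclidean $L$-smoothness implies the second condition. Unlike the Euclidean constant, the constant in (1) does not grow when a feature is duplicated.

A point is **$\epsilon$-stationary for $S$** if it lies in $W_S$ and $\|\nabla_jF\|\le\epsilon$ there for every $j\in S\cup\{0\}$. After rescaling $F$ and $w$, only $k=2L\Delta/\epsilon^2$ matters. We take $k$ to be an integer.

Our reference for **retraining** is block gradient descent [15]. It starts at $0$, repeatedly picks the smallest $j\in S\cup\{0\}$ with $\|\nabla_jF\|>\epsilon$, and subtracts $\nabla_jF/L$ from $w_j$. Each step lowers $F$ by more than $\epsilon^2/(2L)$. It therefore finds an $\epsilon$-stationary point with at most $k$ gradient queries.

**Definition 3.1** (*Sequential Feature Unlearning*)**.** An instance consists of a loss satisfying (1) and sets $[m]=S_1\supseteq S_2\supseteq\cdots$, all fixed before the algorithm draws its random seed. In round $t$, the algorithm learns $S_t$, queries $(F,\nabla F)$ at points of its choice, and outputs a point of $W_{S_t}$. Round 1 is the initial training. Memory is unlimited, and queries need not lie in $W_{S_t}$.

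An algorithm is *correct* if, on every instance and in every round, its output is $\epsilon$-stationary for $S_t$ with probability at least $2/3$. It is *exact* if, for every seed, its state and output after round $t$ equal those of a fresh run on $S_t$ and depend on $F$ only through its restriction to $W_{S_t}$.

Let $Q(m,k,T)$ be the least worst-case expected total number of queries of a correct algorithm on instances with at most $T$ rounds. Let $Q(m,k)$ be the same quantity for instances that remove one feature per request. Splitting requests shows that $Q(m,k,T)\le Q(m,k)$.

**Theorem 3.2.** *There are absolute constants $c,C>0$ such that the following hold for all $m,k\ge C$.*

*(i) If $k\le\ln m$, then*
$$\Big(2+\frac{\ln m}{k}\Big)^{ck}\le Q(m,k)\le\Big(2+\frac{\ln m}{k}\Big)^{Ck}.$$
*An exact algorithm attains the upper bound.*

*(ii) If $k\ge C\ln m$, then*
$$\frac{c\,mk}{\ln^4(mk)}\le Q(m,k)\le(m+1)k.$$
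*If $k\ge C\ln^2m$, the lower bound improves to $c\,mk/\ln^2(mk)$ and holds even for Euclidean $L$-smooth losses.*

*(iii) If $T\ge2$, $k\ge C\ln T$ and $m\ge CkT\ln^2T$, then $ckT\le Q(m,k,T)\le kT$.*

*The lower bounds hold for every local oracle, meaning one that gives the same answer for functions that agree near the query. They also hold if we additionally accept any output whose loss exceeds that of retraining on $S_t$ by at most $\Delta/200$.*

*Proof.* Refer to Section 5.4. □

*Remark* 3.3 (*Shuffling and Fine-Tuning*). The lower bounds cover methods that modify the data. Take labels $y_i\in\{\pm1\}$ and features $x_{i,j}=y_i$. Let the model output the two numbers $F(w_0,sx_1w_1,\dots,sx_mw_m)$ for $s=\pm1$, and let the loss select the one with $s=y$. The empirical risk is then $F$. A forward and backward pass on any input, shuffled or not, can be simulated by two queries. If the final model ignores the removed inputs, its risk is the value of $F$ with their weights set to zero. Thus the lower bounds on matching the retrained loss apply to shuffling followed by fine-tuning, and to any other method that accesses the model through such passes.

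## 4 Rank-based Feature Unlearning Approach

**Approach Overview:** We keep several runs of block gradient descent and discard a run when it uses a removed feature. Random ranks decide which runs to extend. The ranks take few values, and we keep every run tied for the highest rank. This costs a wider beam, but each level of the beam is then rebuilt only a few times.

Fix an integer $A\ge1$ and let $\rho=(m+1)^{1/A}$. A *run* is a finite sequence $\sigma$ of indices in $\{0,\dots,m\}$. Its endpoint $w(\sigma)$ is obtained from $0$ by taking gradient steps of size $1/L$ in the listed blocks. Nonempty runs receive independent ranks in $\{0,\dots,A\}$, with $P(\text{rank}\ge i)=\rho^{-i}$ for $0\le i\le A$.

**Training on $S$**

i. The beam $\mathcal B_0$ contains the empty run.

ii. Query the gradient at $w(\sigma)$ for every $\sigma\in\mathcal B_{\ell-1}$. Store the candidates
$$\mathcal C_\ell=\{\sigma j:\ \sigma\in\mathcal B_{\ell-1},\ j\in S\cup\{0\},\ \|\nabla_jF(w(\sigma))\|>\epsilon\},$$
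with their endpoints and ranks. Discard the rest of the oracle's answers.

iii. If $\mathcal C_\ell$ is empty, output the endpoint of the lexicographically first member of $\mathcal B_{\ell-1}$. Otherwise let $\mathcal B_\ell$ contain all candidates of highest rank, and repeat.

**Unlearning** A run is *dead* if it contains a removed feature. Erase all dead runs. If a beam becomes empty, resume training at the first such level, using its surviving candidates.

### 4.1 Theoretical Analysis

**Theorem 4.1.** *The algorithm is exact and always outputs an $\epsilon$-stationary point. On every instance of Definition 3.1, its expected total number of queries is at most*
$$2(m+1)^{1/A}(A+1)^k.$$

*Proof.* Each step of a stored run lowers $F$ by more than $\epsilon^2/(2L)$, so stored runs have length less than $k$. The stopping rule gives stationarity.

Consider fresh runs on $S'\subseteq S$ with the same ranks. We claim:

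$(*)$ If some member of $\mathcal B_\ell(S)$ survives in $S'$, then $\mathcal B_\ell(S')$ consists exactly of the surviving members of $\mathcal B_\ell(S)$.

This is clear for $\ell=0$. For $\ell\ge1$, the prefix of a survivor survives in $\mathcal B_{\ell-1}(S)$. By induction, $\mathcal C_\ell(S')$ consists of the survivors of $\mathcal C_\ell(S)$. Its highest rank is unchanged, which proves $(*)$. Hence the unlearning step reproduces the fresh state. That state uses only gradients of $F$ restricted to $W_{S'}$, so the algorithm is exact.

Call a maximal interval of rounds an *$\ell$-phase* if $\mathcal B_\ell$ is nonempty throughout and its consecutive values intersect. By $(*)$, the beam only loses dead runs during a phase, and all its members are dead in any round after the phase. Each $\ell$-phase lies within an $(\ell-1)$-phase.

During an $(\ell-1)$-phase, $\mathcal C_\ell$ only loses dead runs. Its highest rank is therefore nonincreasing, and a new $\ell$-phase can begin only when that rank drops. So each $(\ell-1)$-phase contains at most $A+1$ $\ell$-phases, and there are at most $(A+1)^\ell$ $\ell$-phases in total.

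Let $n_\ell$ count the runs that ever enter $\mathcal B_\ell$. Condition on the ranks of runs shorter than $\ell$. This fixes the $(\ell-1)$-phases, their candidates and the times at which those candidates die. In one such phase, order the candidates by decreasing time of death. A candidate can enter the beam only if no earlier candidate has a higher rank.

For $i<A$, a candidate of rank at least $i$ has rank above $i$ with probability $1/\rho$. Hence at most $\rho-1$ candidates of rank $i$ enter in expectation. The expected number of candidates of rank $A$ is $|\mathcal C_\ell|/(m+1)\le|\mathcal B_{\ell-1}|$, with both sets taken at the start of the phase. Beams from different phases are disjoint, so
$$\mathbb En_\ell\le\mathbb En_{\ell-1}+A(\rho-1)(A+1)^{\ell-1}.$$
Since $n_0=1$, this gives $\mathbb En_\ell\le\rho(A+1)^\ell$. Each run that enters a beam costs one query. Summing over $\ell\le k$ completes the proof. □

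*Remark* 4.2. By $(*)$, a run stops being a candidate only when it dies. Its rank can therefore be drawn when first needed and erased with the run.

## 5 Lower Bound Results

The hard loss encodes a tree with one leaf per round. To reach stationarity, an algorithm must follow a path to a leaf, and each path ends in a long chain of hidden directions. The path to a later leaf would remain usable for many rounds. We hide it behind *locks*, which open when a particular set of features is switched off. That set is hard to guess until a request names it.

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$.

### 5.1 Feature Locks

**Definition 5.1** (*Lock*)**.** A lock with $A$ classes, size $P$, leak $\delta$ and tolerance $\eta\le1$ acts on weights $x\in\mathbb R^P$, equipped with a norm $\|\cdot\|_*$ that is either $\ell_1$ or $\ell_2$. It consists of deterministic functions $N,R,b$, a random ordered partition $J_1,\dots,J_A$ of $[P]$, and gates $a_1,\dots,a_A$ that depend on the partition. Write $X_i=\{x:x=0\text{ on }J_1\cup\dots\cup J_{i-1}\}$. We require three properties.

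**(L1) Regularity.** We have $N\ge0$, $|R|\le1$, $0\le b\le1$, $a_i\ge0$ and $\sum_ia_i\le1$. The functions $N,R,a_i$ vanish at $0$. The gradient of $N$ is $O(1)$-Lipschitz from $\|\cdot\|_*$ to its dual. The other functions are smooth, and $|\partial R|+\sum_i|\partial a_i|=O(1)$ for every first or second derivative $\partial$ along $\|\cdot\|_*$-unit vectors. These constants are absolute.

**(L2) Secrecy.** For each *stage* $i\in[A]$, there are functions $a^{(i)}_1,\dots,a^{(i)}_i$ determined by $J_1,\dots,J_{i-1}$ that restrict to $0,\dots,0,b$ on $X_i$. Call $x$ *quiet at stage $i$* if
$$(a_1,\dots,a_A)=(a^{(i)}_1,\dots,a^{(i)}_i,0,\dots,0)$$
on a neighborhood of $x$. Given $J_1,\dots,J_{i-1}$, every fixed $x\in\mathbb R^P$ is quiet with probability at least $1-\delta$.

**(L3) Forcing.** Let $x\in X_i$, $\alpha\in[0,1]$, $\beta\ge0$ and $0<\zeta\le1/4$. Suppose that the partial derivatives of $N-\alpha(R+\beta b)$ at $x$, in the coordinates $J_i\cup\dots\cup J_A$, have absolute value at most $\zeta\eta$. Then $R(x)\ge-\zeta$. If $\alpha=1$, then also $b(x)=1$, $R(x)\ge0$ and $N(x)=0$.

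**Lemma 5.2** (*Nested Lock*)**.** *For integers $A\ge1$ and $B\ge2$, there is an $\ell_1$ lock with $A$ classes, size $B^{A-1}$, leak $12(A-1)/B$ and tolerance $1$.*

*Proof.* Refer to Appendix A. □

**Lemma 5.3** (*Pattern Lock*)**.** *For every integer $r\ge1$, there is an $\ell_2$ lock with two classes, size $2r$, leak $e^{-r/32}$ and tolerance $r^{-1/2}$.*

*Proof.* Refer to Appendix B. □

We call the nested lock with $A=1$ *trivial*. It has one weight, and every point is quiet.

### 5.2 The Hard Instance

**Tree and Features** Fix integers $A\ge2$, $h\ge0$ and $K\ge1$. Put $D=h+K$ and $T=A^h$. Consider an ordered tree of depth $D$ whose nodes have $A$ children at depths below $h$ and one child at depths $h,\dots,D-1$. Write $ui$ for the $i$-th child of $u$.

Every internal node $u$ has an independent lock with its own weights $x_u$.

- For $1\le g\le h$, nodes at depth $h-g$ have locks with $A$ classes, size $P_g$, leak $\delta_g$ and tolerance $\eta$. Each scalar weight of these locks is a separate feature block.
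- Nodes with one child have trivial locks. The $K$ weights along each nonbranching path together form one feature block.

The number of features used is
$$T+\sum_{g=1}^hA^{h-g}P_g. \tag{2}$$
Any further features are ignored by the loss.

**Keys and Loss** The shared block is $w_0=(\theta_1,\dots,\theta_D)$. The vector $\theta_\ell$ has $d$ coordinates reserved for each node $v$ at depth $\ell$. The *key* $e_v$ is the basis vector of one of these $d$ coordinates, chosen uniformly and independently of everything else. Define
$$z_v=\frac{\langle e_v,\theta_\ell\rangle}{\sqrt{1+\|\theta_\ell\|^2}},\qquad z_{\rm root}=1,\qquad U(\theta)=\tfrac12(\|\theta\|-1)_+^2.$$
With sums over internal nodes $u$, the loss is
$$F=\sum_{\ell=1}^DU(\theta_\ell)+\sum_uN_u(x_u)-\sum_uG_u,\qquad G_u=\psi(z_u)\Big[R_u(x_u)+\sum_ia_{u,i}(x_u)(1+z_{ui})\Big]. \tag{3}$$

**Requests** Number the leaves $1,\dots,T$ from left to right. Relative to leaf $t$, each node is a *path* node, a *left* node or a *right* node, according to its position with respect to the path from the root to $t$. A path node $u$ is at *stage $i$* in round $t$ if the path continues through $ui$.

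The set $S_t$ omits all features of left nodes. At each path node at stage $i$, it also omits the classes $J_1,\dots,J_{i-1}$. Then $S_1=[m]$ and the sets decrease. They do not depend on the algorithm.

**Lemma 5.4.** *We have $F(0)=0$ and $F\ge-48D$. The smoothness condition in (1) holds with an absolute constant $L_0\ge1$. If every lock is an $\ell_2$ lock, then $F$ is Euclidean $L_0$-smooth.*

*Proof.* Refer to Appendix C. □

### 5.3 Theoretical Analysis

**Stationarity Requires the Whole Path** Put $\Gamma=1+3\sup\psi'$.

**Lemma 5.5.** *There is an absolute constant $\zeta_0>0$ with the following property. Let $e$ be a unit vector and $z(\theta)=\langle e,\theta\rangle/\sqrt{1+\|\theta\|^2}$. If $\gamma\in[1/2,\Gamma]$ and $\|\nabla U(\theta)-\gamma\nabla z(\theta)\|\le\zeta_0$, then $z(\theta)>1/2$.*

*Proof.* Both gradients lie in the span of $e$ and $\theta$, so we may work in $\mathbb R^2$. We have $\|\nabla z\|\le(1+\|\theta\|^2)^{-1/2}$. Thus the norm in the statement is at least $1$ when $\|\theta\|\ge\Gamma+2$. By compactness, it suffices to exclude a zero with $z\le1/2$.

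The coefficient of $e$ in $\nabla z$ is nonzero, and all other terms are multiples of $\theta$. A zero therefore has $\theta=se$, where
$$\operatorname{sign}(s)(|s|-1)_+=\gamma(1+s^2)^{-3/2}>0.$$
This forces $s>1$ and $z>1/\sqrt2$. □

Set $\zeta=\min\{\zeta_0,\ 1/4,\ 1/(2\sup\psi')\}$ and $\epsilon=\zeta\eta$. Call $w$ **$t$-regular** if $w\in W_{S_t}$, every right node has $z_v<1/4$, and the weights of every path lock are quiet at their stage.

Index the path nodes by their depth. On $W_{S_t}$, left nodes have $x_u=0$ and hence $G_u=0$. Near a $t$-regular point, right nodes also have $G_u=0$. By (L2), in a neighborhood of that point within $W_{S_t}$,
$$F=\sum_\ell U(\theta_\ell)+\sum_uN_u-\sum_{\ell=0}^{D-1}\psi(z_\ell)\big[R_\ell+b_\ell(1+z_{\ell+1})\big]. \tag{4}$$

**Lemma 5.6.** *If $w$ is $t$-regular and $\epsilon$-stationary for $S_t$, then $z_\ell>1/2$ for every $\ell\le D$. If also $x_u=0$ at every right node, then $F(w)\le-D$.*

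*Proof.* Apply (L3) to (4), with $\alpha=\psi(z_\ell)$ and $\beta=1+z_{\ell+1}$. This gives $R_\ell\ge-\zeta$ for every $\ell<D$.

We have $z_0=1$. Suppose that $z_\ell>1/2$ for some $\ell<D$. Then (L3) gives $b_\ell=1$, $R_\ell\ge0$ and $N_\ell=0$. The gradient of (4) in $\theta_{\ell+1}$ is $\nabla U-\gamma\nabla z_{\ell+1}$, where
$$\gamma=1+\psi'(z_{\ell+1})\big[R_{\ell+1}+b_{\ell+1}(1+z_{\ell+2})\big]\in[1/2,\Gamma].$$
At the last depth, $\gamma=1$. Lemma 5.5 gives $z_{\ell+1}>1/2$, completing the induction.

Now every $\psi'(z_\ell)$ vanishes, so every $\gamma$ equals $1$. If $\|\theta_\ell\|\ge1$, then $\|\nabla U(\theta_\ell)\|\le1/\sqrt2+\zeta<1$. In all cases, $U(\theta_\ell)=\frac12\|\nabla U(\theta_\ell)\|^2\le1/2$. Each bracket in (4) is at least $3/2$. Under the additional hypothesis every $N_u$ vanishes, so $F(w)\le-D$. □

**The Path Cannot Be Found Early** Fix a target round $t$, and classify nodes relative to $t$. In round $\tau\le t$, call a branching path node *open* if leaf $\tau$ lies below it. Its stage is the one it has in round $\tau$.

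Before the $n$-th query of round $\tau$, declare the following information *disclosed*:

1. the keys and partitions of all left nodes;
2. the keys of open nodes, and the classes $J_1,\dots,J_{i-1}$ of each open node at stage $i$;
3. if $\tau=t$, the keys of all path nodes of depth at most $h+n-1$.

The root has no key and always counts as disclosed. The disclosed information increases with time and determines $S_1,\dots,S_\tau$.

A query is **clean** if $z_v<1/4$ for every node with an undisclosed key, and the weights of every open node are quiet at their stage. Every clean query of round $t$ that lies in $W_{S_t}$ is $t$-regular.

Count the output of round $t$ as one final query. Charge each query of round $\tau$ the amount
$$\pi_\tau=\frac{16D}{d}+\sum_{u\text{ open in round }\tau}\delta_u,$$
where $\delta_u$ is the leak of the lock at $u$. Let $\Lambda_t$ be the total charge through round $t$.

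**Lemma 5.7.** *For every algorithm with a local oracle, the probability of an unclean query through round $t$ is at most $1/20+P(\Lambda_t>1/20)$.*

*Proof.* Define a simulated oracle as follows. In (3), drop $G_u$ whenever the key of $u$ is undisclosed. At each open node at stage $i$, replace the gates by $(a_1^{(i)},\dots,a_i^{(i)},0,\dots,0)$. The resulting function agrees with $F$ near every clean query.

This function is determined by the information disclosed before the next query. Indeed, children of left nodes are left nodes. Each of the first $i$ children of an open node at stage $i$ is a left node or a disclosed path node. In round $t$, the only further key that can appear is the path key at depth $h+n$, which is disclosed next.

Run the algorithm with this oracle, stopping it before any query that would make the total charge exceed $1/20$. Whether a simulated query is made, and its location, depend only on the seed and the information then disclosed. Conditionally on these, undisclosed keys remain uniform.

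At each depth, at most 16 coordinates of $\theta_\ell/\sqrt{1+\|\theta_\ell\|^2}$ are at least $1/4$. Each is the coordinate of an undisclosed key with probability at most $1/d$. Together with (L2), this shows that the query is unclean with conditional probability at most $\pi_\tau$. The stopped simulation therefore has an unclean query with probability at most $1/20$.

Otherwise the real and simulated runs agree until the simulation ends. Then either every real query through round $t$ is clean, or $\Lambda_t>1/20$. □

**Theorem 5.8.** *There is an absolute constant $c_1>0$ with the following property. Suppose that the locks of Section 5.2 use at most $m$ features in (2), and that*
$$h+1\le c_1\eta^2k,\qquad\sum_{g=1}^h\delta_gA^g\le\frac1{2000k}. \tag{5}$$
*Then there is a distribution over instances with parameter $k$ and $T=A^h$ rounds on which every algorithm making at most $c_1\eta^2kT$ local queries in expectation fails as follows. In a uniformly random round, with probability at least $4/5$, its output is not $\epsilon$-stationary and its loss exceeds that of retraining by more than $\Delta/200$.*

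*Proof.* Put $L=L_0$, $\Delta=k\epsilon^2/(2L_0)$, $D=\lfloor\Delta/48\rfloor$, $K=D-h$ and $d=16000D(Tk+1)$. Lemma 5.4 gives (1). Since $\epsilon=\zeta\eta$, a sufficiently small $c_1$ ensures
$$12(h+1)\le K\le k,\qquad D\ge\Delta/96,\qquad c_1\eta^2k\le K/240.$$

Let $q\le TK/240$ be the expected number of queries, and choose $t$ uniformly. A query in round $\tau$ incurs the charge $\delta_g$ only if $t$ and $\tau$ have the same ancestor at depth $h-g$. This has probability $A^g/T$. Including the final output,
$$\mathbb E\Lambda_t\le\frac{16D(q+1)}d+\sum_g\delta_g\Big(\frac{qA^g}T+1\Big)\le\frac1{1000}+2k\sum_g\delta_gA^g\le\frac1{500}.$$
By Markov's inequality and Lemma 5.7, the output of round $t$ is clean except with probability $1/20+1/25$. The number $q_t$ of oracle calls in round $t$ is less than $K/12$ except with probability $1/20$.

Suppose both events hold. The output is $t$-regular, and $z_\ell<1/4$ for every $\ell\ge h+q_t+1$. In particular $z_D<1/4$, so the output is not $\epsilon$-stationary by Lemma 5.6. By (4), its loss is at least
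$$-3(h+q_t+1)\ge-K/2\ge-D/2.$$

Next apply Lemma 5.7 to the algorithm that waits until round $t$ and then retrains. Its charge is at most $(k+1)\pi_t<1/20$. Thus, except with probability $1/20$, all its iterates are $t$-regular. The weights of right nodes then stay zero, by (4) and $\nabla N_u(0)=0$. Lemma 5.6 shows that the retrained loss is at most $-D$.

The exceptional probabilities sum to $0.19$. Outside these events, the difference in loss is at least $D/2\ge\Delta/192$. □

### 5.4 Proof of Theorem 3.2

**Upper Bounds** Retraining gives the upper bounds in (ii) and (iii). For (i), take $A=\lceil\ln(m+1)/k\rceil$ in Theorem 4.1. This gives at most $2e^k(3+\frac{\ln m}k)^k$ expected queries.

**Nested Locks** For $h\ge1$, use Lemma 5.2 at depth $h-g$ with
$$B_g=\lambda hkA^{g+1},\qquad\lambda=24000.$$
Then $\delta_gA^g\le1/(2000hk)$, which gives the second condition in (5). Every term of (2) is at most $B_h^{A-1}$. Theorem 5.8 therefore yields
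$$Q(m,k,A^h)\ge c_1kA^h\quad\text{if}\quad h+1\le c_1k\ \text{ and }\ m\ge2h(\lambda hkA^{h+1})^{A-1}. \tag{6}$$

For (iii), take $A=2$ and $h=\lfloor\log_2T\rfloor$. The last condition becomes $m\ge4\lambda h^2k2^h$. Both conditions follow from the hypotheses when $C$ is large.

For (i), put $\nu=(\ln m)/k\ge1$ and $A=\lceil\sqrt{2+\nu}\rceil$, so that $A^2\le12\nu$. Take $h=\lfloor k\min\{c_1/2,1/36\}\rfloor$. For large $k$, we have $2\le h+1\le c_1k$ and $2\lambda h^2k\le2^h$. Hence
$$2h(\lambda hkA^{h+1})^{A-1}\le A^{3hA}\le e^{3hA^2}\le e^{36h\nu}\le m.$$
Now (6) gives $Q(m,k)\ge(2+\nu)^{h/2}$, which proves (i).

**Pattern Locks** Use Lemma 5.3 at every branching node, with $r=\lceil32\ln(4000mk)\rceil$ and $\eta=r^{-1/2}$. Let $h\ge0$ be the largest integer with $3r2^h\le m$, or let $h=0$ if there is none. Then $T=2^h\ge m/(6r)$, and (2) equals $T+2r(T-1)\le m$. Also,
$$\sum_g\delta_g2^g\le2me^{-r/32}\le\frac1{2000k}.$$
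Since $r(h+1)=O(\ln m\cdot\ln(mk))$, the first condition in (5) holds when $k\ge C'\ln^2m$ for a large constant $C'$. Theorem 5.8 gives
$$Q(m,k)\ge\frac{c_1kT}{r}\ge\frac{c_1mk}{6r^2}.$$
The loss is Euclidean smooth by Lemma 5.4.

Finally, suppose that $C\ln m\le k\le C'\ln^2m$. Apply (iii) with $T=\lfloor m/(C''k\ln^2m)\rfloor$, where $C''$ is a constant sufficient for (iii). For large $m$ we have $T\ge2$, and so $Q(m,k)=\Omega(m/\ln^2m)=\Omega(mk/\ln^4m)$. This completes (ii).

Every lower bound came from Theorem 5.8, which also gives the claims about local oracles and the retrained loss. □

## 6 Limitations and Conclusion

The results concern worst-case oracle complexity and training loss. The hard instances are high-dimensional and are not standard network architectures. The upper bound needs requests fixed in advance, and it guarantees stationarity in each block, which is weaker than stationarity in the full Euclidean norm. We have not determined the constant in the exponent in (i) or the logarithmic factors in (ii).

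The order of the requests also matters. A retraining run uses fewer than $k$ features and is unchanged when any other feature is removed. Under a uniformly random order, it must therefore be repeated only $O(k\ln m)$ times in expectation.

Within this model, unlearning every feature takes $m^{o(1)}$ queries exactly when training takes $o(\ln m)$ steps, and such unlearning can be exact. Once training takes a large constant times $\ln m$ steps, repeated retraining is optimal up to logarithmic factors. A proof of substantially larger savings for shuffling or fine-tuning must therefore use structure in the model, the data or the requests beyond smoothness.

## A Construction of the Nested Lock

*Proof of Lemma 5.2.* Let $V_1=[P]$, where $P=B^{A-1}$. For $i<A$, let $V_{i+1}$ be a uniformly random subset of $V_i$ of size $|V_i|/B$. Put $V_{A+1}=\emptyset$ and $J_i=V_i\setminus V_{i+1}$. Define
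$$y_i=\sum_{j\in V_i}x_j,\qquad\mu_i=\Big(\sum_{j\in J_i}x_j\Big)^2+\sum_{j\in J_i}x_j^2,\qquad M_i=\mu_1+\dots+\mu_i,\qquad M_0=0.$$
Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1/64,\infty)$. Writing $y_-=\max\{-y,0\}$, set
$$N=(y_1)_-^2,\qquad R=\tanh y_1,\qquad b=\psi(y_1),\qquad a_i=\psi(y_i)\big(\chi(M_{i-1})-\chi(M_i)\big).$$

**(L1)** The differences $\chi(M_{i-1})-\chi(M_i)$ are nonnegative and telescope. This gives the bounds on the values of the gates. The claims for $N,R,b$ are immediate.

For the derivatives in $\ell_1$, it suffices to consider coordinate directions. If $j\in J_s$ and $j'\in J_{s'}$, then
$$\partial_j\chi(M_i)=\mathbf 1\{i\ge s\}\,\chi'(M_i)\,\partial_j\mu_s,$$
$$\partial_j\partial_{j'}\chi(M_i)=\mathbf 1\{i\ge\max(s,s')\}\big(\chi''(M_i)\,\partial_j\mu_s\,\partial_{j'}\mu_{s'}+\chi'(M_i)\,\partial_j\partial_{j'}\mu_s\big).$$
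Each expression vanishes if a $\mu$ appearing in it exceeds $1/64$. Otherwise the first derivatives of those $\mu$ have absolute value at most $4\sqrt\mu\le1/2$, and the second derivatives at most $4$.

Since $M_i$ is nondecreasing in $i$, the sequences $\chi'(M_i)$ and $\chi''(M_i)$ have total variation at most that of $\chi'$ and $\chi''$. Both displayed sequences therefore have total variation $O(1)$ in $i$. The first two coordinate derivatives of $\psi(y_i)$ are bounded, so the product rule gives $\sum_i|\partial a_i|=O(1)$, independently of $A$ and $B$.

**(L2)** Put $a_s^{(i)}=a_s$ for $s<i$, and $a_i^{(i)}=\psi(y_i)\chi(M_{i-1})$. These functions are determined by $J_1,\dots,J_{i-1}$. On $X_i$ we have $M_{i-1}=0$ and $y_i=y_1$, so they restrict to $0,\dots,0,b$.

For $i\le s<A$, define the event
$$E_s=\{\max(y_s,y_{s+1})\ge1/4\ \text{ and }\ \mu_s\le1/64\}.$$
Suppose that none occurs. For $s>i$, either $y_s<1/4$ or $\mu_{s-1}>1/64$, so $a_s$ vanishes near $x$. Also, either $y_i<1/4$ or $\mu_i>1/64$. When $i=A$, this follows from $\mu_A\ge y_A^2$. Hence $a_i=a_i^{(i)}$ near $x$, and $x$ is quiet.

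It remains to show that $P(E_s\mid V_1,\dots,V_s)\le12p$, where $p=1/B$. Let $H=\sum_{j\in V_s}x_j^2$.

*Case 1: $H\ge1/32$.* On $E_s$, the set $V_{s+1}$ carries at least half of $H$. Its expected share is $pH$, so Markov's inequality bounds the probability by $2p$.

*Case 2: $H<1/32$.* On $E_s$ we have $|y_s-y_{s+1}|\le1/8$. This implies $y_s\ge1/8$ and $y_{s+1}\ge y_s/2$. The value $y_s$ is fixed by the conditioning, so we may assume $y_s\ge1/8$. Two distinct elements of $V_s$ both belong to $V_{s+1}$ with a common probability $p_2\le p^2$. Therefore
$$\mathbb Ey_{s+1}^2=(p-p_2)H+p_2y_s^2\le p/32+p^2y_s^2.$$
Markov's inequality bounds the probability by $4\,\mathbb Ey_{s+1}^2/y_s^2\le8p+4p^2\le12p$.

A union bound over $s$ gives leak $12(A-1)/B$.

**(L3)** The set $V_i$ is nonempty. In each of its coordinates, the negative partial derivative is
$$2(y_1)_-+\alpha\big(\operatorname{sech}^2y_1+\beta\psi'(y_1)\big).$$
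All terms are nonnegative. If their sum is at most $\zeta$, then $y_1\ge-\zeta/2$, so $R\ge-\zeta$. If $\alpha=1$, then also $\operatorname{sech}^2y_1\le1/4$. Since $\operatorname{sech}^2>3/4$ on $[-1/2,1/2]$, we obtain $y_1>1/2$. Thus $b=1$, $R\ge0$ and $N=0$. □

## B Construction of the Pattern Lock

*Proof of Lemma 5.3.* Divide $[2r]$ into $r$ fixed pairs. Independently in each pair, assign one uniformly chosen member to $J_1$ and the other to $J_2$. Put $s_j=\sqrt r\,x_j$ and $p_i=\frac1r\sum_{j\in J_i}\psi(s_j)$. Define
$$N=\frac1r\sum_j(s_j)_-^2,\qquad R=\frac1{2r}\sum_j\tanh s_j,$$
$$b=\psi(p_1+p_2),\qquad a_2=\psi(p_2-p_1),\qquad a_1=b-a_2.$$
The function $b$ does not depend on the partition.

**(L1)** Monotonicity of $\psi$ gives $a_1\ge0$, and the other bounds on values are immediate. The functions $p_1,p_2,R$ have gradients of Euclidean norm $O(1)$ and diagonal Hessians with entries $O(1)$. The chain rule gives the bounds for the gates. The gradient of $N$ is $2$-Lipschitz.

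**(L2)** At stage 1, take $a_1^{(1)}=b$. A point is quiet if $p_2-p_1<1/4$. For fixed $x$, this difference is an average of $r$ independent centered variables in $[-1,1]$. Hoeffding's inequality bounds the failure probability by $e^{-r/32}$.

At stage 2, the class $J_1$ determines both gates, so take $a_s^{(2)}=a_s$. On $X_2$ we have $p_1=0$, which gives $(a_1,a_2)=(0,b)$.

**(L3)** In a retained coordinate $j$, the negative partial derivative is
$$r^{-1/2}\Big[2(s_j)_-+\alpha\big(\tfrac12\operatorname{sech}^2s_j+\beta\psi'(p_1+p_2)\psi'(s_j)\big)\Big].$$
Again all terms are nonnegative. The hypothesis gives $s_j\ge-\zeta/2$, and the removed coordinates are zero, so $R\ge-\zeta$. If $\alpha=1$, then $\operatorname{sech}^2s_j\le1/2$, and hence $s_j>1/2$ in every retained coordinate. There are at least $r$ such coordinates. Thus $b=1$, $R\ge0$ and $N=0$. □

## C Smoothness and Range of the Hard Loss

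*Proof of Lemma 5.4.* Property (L1) gives $F(0)=0$ and $G_u\le3$. At each depth, $\sum_uz_u^2\le1$, so at most 16 nodes have $z_u\ge1/4$. Call these nodes active. Every other $G_u$ vanishes near the given point. Since $U$ and $N_u$ are nonnegative, $F\ge-48D$.

For a direction $\xi$, define
$$\|\xi\|_\circ^2=\sum_\ell\|\xi_{\theta_\ell}\|^2+\sum_u\|\xi_{x_u}\|_*^2.$$
For a node $u$ at depth $\ell$, put
$$n_u(\xi)^2=\|\xi_{\theta_\ell}\|^2+\|\xi_{\theta_{\ell+1}}\|^2+\|\xi_{x_u}\|_*^2,$$
omitting the first term at the root.

Each $z_v$ has gradient norm and Hessian operator norm bounded by absolute constants. By (L1) and the product rule,
$$|\nabla^2G_u[\xi,\xi']|\le O(1)\,n_u(\xi)\,n_u(\xi').$$
Summing over active nodes gives $\sum_un_u(\xi)^2\le32\|\xi\|_\circ^2$. By Cauchy–Schwarz, the Hessian of $\sum_uG_u$ is therefore bounded by $O(1)\|\xi\|_\circ\|\xi'\|_\circ$ at every point.

The function $U$ is half the squared distance to the unit ball, so its gradient is $1$-Lipschitz. The terms $N_u$ act on disjoint coordinates and satisfy (L1). Consequently, for an absolute constant $L_0\ge1$,
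$$|\langle\nabla F(w)-\nabla F(w'),\xi\rangle|\le L_0\|w-w'\|_\circ\|\xi\|_\circ.$$

Our grouping of weights into blocks gives $\|\xi\|_\circ\le\sum_{j=0}^m\|\xi_j\|$. Taking $\xi$ to be a unit vector in one block proves the smoothness condition in (1). If every lock uses $\ell_2$, as the one-dimensional trivial locks do, then $\|\cdot\|_\circ$ is the Euclidean norm. This proves the last claim. □
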